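\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\MMS}{\mathsf{MMS}}

\begin{document}
\title{Maximin Fair Allocations Exist for Four Agents with Cost Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the division of indivisible goods among agents with \emph{cost utilities}: every good has a cost, and each agent values it either at that cost or at zero. An \emph{MMS allocation} gives every agent at least her maximin fair share. Botan, Ritossa, Suzuki and Walsh proved that such an allocation exists for three agents with cost utilities, and for any number of such agents whose approval sets are laminar.

Our main result is that a Pareto efficient MMS allocation always exists for \emph{four} agents with cost utilities, whatever the costs, the approval sets and the number of goods. We also show, for every $n$, that an MMS allocation exists when one agent has an arbitrary additive valuation and the other $n-1$ have cost utilities with approval sets that are laminar or form a sunflower. This second result contains both of the earlier theorems. In particular, among three agents only two need to have cost utilities.
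\end{abstract}

\section{Introduction}

When goods cannot be cut, it may be impossible to give each of $n$ agents a $1/n$ fraction of her total value. The \emph{maximin fair share} of Budish~\cite{B11} is a standard substitute. It is the largest value $\mu$ such that the agent can split the goods into $n$ bundles, each worth at least $\mu$ to her. An allocation that meets all of these shares is an \emph{MMS allocation}. For additive valuations such allocations can fail to exist whenever $n\geq 3$~\cite{KPW18,FST21}, which raises the question of which valuations do admit them.

Botan, Ritossa, Suzuki and Walsh~\cite{BRSW} took up this question for \emph{cost utilities}. Here the goods have publicly known costs, each agent approves some of the goods, and a bundle is worth to her the total cost of the approved goods in it. The class allows arbitrarily many different item values, and it is NP-hard to compute even one agent's share. Their main theorem states that MMS allocations nevertheless exist for three agents. For more agents they obtained existence when the approval sets are \emph{laminar}, that is, when any two are nested or disjoint. In this paper we settle the case of four agents, with no assumption on the approval sets.

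\paragraph{Related Work.}
Cost utilities are also known as restricted additive or generalised binary valuations. They have been studied for egalitarian welfare~\cite{BS06} and for relaxations of envy-freeness~\cite{ARS22,CFPT22}. For the corresponding model of chores, Lin, Wu and Zhou~\cite{LWZ26} obtain allocations that are both EFX and MMS. For goods, the closest work to ours is~\cite{BRSW}.

Exact MMS allocations of goods are known to exist in several other domains. These include binary valuations~\cite{BL16}, values in $\{0,1,2\}$~\cite{AMNS17}, weakly lexicographic valuations~\cite{EPS22} and personalised bivalued valuations~\cite{Z26}. They also exist when all agents but one have the same valuation~\cite{BL16}.

For four agents with general additive valuations the share must be relaxed. Ezra and Garbuz~\cite{EG26} give a four-agent instance in which some agent always receives at most $20/21$ of her share. Schwerdtfeger~\cite{S26} shows that four agents can always receive the smaller shares obtained by splitting the goods into five bundles.

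\paragraph{Our Contribution.}
Theorem~\ref{thm:four} shows that four agents with cost utilities always have a Pareto efficient MMS allocation. The proof is constructive. Once each agent's maximin partition is given, it finds an MMS allocation with a linear number of arithmetic operations.

We keep the outline of the three-agent proof in~\cite{BRSW}. One agent, the divider, supplies her maximin partition. The others each take one of her bundles and top it up with goods that she does not approve. With three agents, the divider can be chosen by maximising a single score. With four, we require two properties of her unapproved goods: they must have a suitable split into three parts, and another into two parts. We show that every three agents include one with the first property, and every two agents include one with the second. Hence one of the four agents has both. We then assemble the top-ups from the six intersections of the two splits. Intersections of partitions have been used for maximin shares before, for instance by Feige and Norkin~\cite{FN22}.

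Theorem~\ref{thm:extra} applies to any number of agents. It allows one agent to have an arbitrary additive valuation, provided that the others have cost utilities with approval sets that are laminar or form a sunflower. The unrestricted agent even receives a $1/n$ fraction of her total value. Since any two sets form a sunflower, this strengthens both existence theorems of~\cite{BRSW}. It also extends the result of~\cite{BL16} for $n-1$ identical agents.

\paragraph{Paper Outline.}
Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:four} treats four agents, and Section~\ref{sec:extra} treats instances with one unrestricted agent. Section~\ref{sec:concl} discusses what our arguments do not cover.

\section{Preliminaries}\label{sec:prelims}

There is a set $N=\{1,\dots,n\}$ of \emph{agents} and a finite set $M$ of \emph{goods}. We write $[n]=\{1,\dots,n\}$. The parts of a partition may be empty. An \emph{allocation} is a partition $(B_1,\dots,B_n)$ of $M$ in which agent $i$ receives $B_i$.

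\paragraph{Preferences.}
Each agent $i$ has a non-negative additive valuation $v_i$. A set of agents has \emph{cost utilities} if there is a non-negative additive \emph{cost function} $c$ such that each agent $i$ in the set has an \emph{approval set} $A_i\subseteq M$ with $v_i(S)=c(S\cap A_i)$ for all $S\subseteq M$.

\paragraph{Fairness and Efficiency.}
The \emph{maximin fair share} of agent $i$ is
\[
\MMS_i=\max_{(B_1,\dots,B_n)}\ \min_{r\in[n]} v_i(B_r),
\]
where the maximum is over all $n$-partitions of $M$. Note that $\MMS_i\leq v_i(M)/n$. An \emph{MMS allocation} satisfies $v_i(B_i)\geq\MMS_i$ for all $i$. An allocation is \emph{Pareto efficient} if no other allocation is at least as good for all agents and strictly better for one. There are finitely many allocations, and Pareto improvements preserve the MMS property. So if an MMS allocation exists, then a Pareto efficient one exists too.

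\paragraph{Blocks.}
For each agent $i$ with cost utilities we write $\mu_i=\MMS_i$. We fix an $n$-partition of $A_i$ in which every part has cost at least $\mu_i$, and we call its parts the \emph{blocks} of $i$. Such a partition is obtained by deleting the unapproved goods from a partition that attains $\MMS_i$.

\section{Maximin Fair Share Guarantees}

We first consider four agents with arbitrary approval sets, and then any number of agents with structured approval sets. The two subsections are independent of each other.

\subsection{MMS Allocations for Four Agents}\label{sec:four}

Throughout this subsection $n=4$ and all agents have cost utilities. For an agent $t$, whom we think of as the divider, let $Z_t=M\setminus A_t$. The \emph{deficit} of an agent $i\neq t$ on a block $S$ of $t$ is $\mu_i-v_i(S)$. It may be negative. We list her four deficits as
\[
d_1(t,i)\geq d_2(t,i)\geq d_3(t,i)\geq d_4(t,i).
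\]
Since $4\mu_i\leq v_i(M)$ and the blocks of $t$ partition $A_t$, we have
\begin{equation}\label{eq:volume}
\sum_{r=1}^4 d_r(t,i)=4\mu_i-v_i(A_t)\leq v_i(Z_t).
\end{equation}

Let $x_r(t,i)$ be the $r$-th largest of the four numbers $c(S\setminus A_i)$, where $S$ ranges over the blocks of $t$. Every such block satisfies $v_i(S)=c(S)-c(S\setminus A_i)\geq\mu_t-c(S\setminus A_i)$. A termwise inequality between two lists is preserved when both are sorted, so
\begin{equation}\label{eq:deficit}
d_r(t,i)\leq \mu_i-\mu_t+x_r(t,i)\qquad\text{for } r=1,2,3,4.
\end{equation}

We need four lemmas. The first says how much the other agents must receive from $Z_t$.

\begin{lemma}\label{lem:pick}
Suppose that the agents other than $t$ can be named $i_2,i_3,i_4$ so that there are pairwise disjoint sets $Y_2,Y_3,Y_4\subseteq Z_t$ with $v_{i_r}(Y_r)\geq d_r(t,i_r)$ for $r=2,3,4$. Then an MMS allocation exists.
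\end{lemma}

\begin{proof}
Let $i_4$, $i_3$ and $i_2$, in this order, each take a remaining block of $t$ on which her deficit is smallest. When $i_r$ chooses, $r$ blocks remain, so her deficit on the chosen block is at most $d_r(t,i_r)$. This block together with $Y_r$ is therefore worth at least $\mu_{i_r}$ to her. Agent $t$ takes the last block, which is worth at least $\mu_t$ to her. Any remaining goods are assigned arbitrarily. \qed
\end{proof}

The next two lemmas find agents $t$ for whom $Z_t$ splits well into two parts and into three parts, respectively.

\begin{lemma}\label{lem:pair}
Any two agents can be named $t$ and $u$ so that $Z_t$ has a partition $(H_1,H_2)$ with $v_u(H_1)\geq d_2(t,u)$ and $v_u(H_2)\geq d_2(t,u)$.
\end{lemma}

\begin{proof}
Name the agents so that $\mu_t-x_2(t,u)\geq\mu_u-x_2(u,t)$. By~\eqref{eq:deficit},
\[
d_2(t,u)\leq\mu_u-\mu_t+x_2(t,u)\leq x_2(u,t).
\]
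Two blocks $S,S'$ of $u$ satisfy $c(S\setminus A_t)\geq x_2(u,t)$ and $c(S'\setminus A_t)\geq x_2(u,t)$. Take $H_1=S\setminus A_t$ and $H_2=Z_t\setminus H_1$, which contains $S'\setminus A_t$. \qed
\end{proof}

\begin{lemma}\label{lem:triple}
Any three agents can be named $t$, $j$ and $k$ so that $Z_t$ has a partition $(T_1,T_2,T_3)$ with
\begin{align*}
v_j(T_r)&\geq d_3(t,j)\quad\text{for } r=1,2,3, \text{ and}\\
v_k(T_r)&\geq d_3(t,k)\quad\text{for } r=1,2.
\end{align*}
\end{lemma}

\begin{proof}
Let $K$ be the set of the three agents. For $i\in K$, let $P_i$ be the set of goods approved by $i$ and by neither of the other two agents in $K$. Let $\rho_i$ be the second largest of the four numbers $c(S\cap P_i)$, where $S$ ranges over the blocks of $i$. For distinct $a,b\in K$ define
\[
\Phi(a,b)=\mu_b+x_3(a,b)-\rho_a-\rho_b.
\]
Choose an ordered pair $(j,t)$ that maximises $\Phi$. Let $k$ be the third agent in $K$, and write $x=x_3(j,t)$. For $i\in\{j,k\}$, inequality~\eqref{eq:deficit} and $\Phi(t,i)\leq\Phi(j,t)$ give
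\begin{equation}\label{eq:triple}
d_3(t,i)\leq\mu_i-\mu_t+x_3(t,i)\leq x-\rho_j+\rho_i.
\end{equation}

By the definition of $x$, agent $j$ has three blocks $S_1,S_2,S_3$ with $c(S_r\setminus A_t)\geq x$. At most one block $S$ of $j$ has $c(S\cap P_j)>\rho_j$. We may therefore assume that $c(S_r\cap P_j)\leq\rho_j$ for $r=1,2$. The goods of $S_r\setminus A_t$ that $k$ does not approve are exactly those of $S_r\cap P_j$. Hence
\[
v_k(S_r\setminus A_t)\geq x-\rho_j\qquad\text{for } r=1,2.
\]
By the definition of $\rho_k$, there are disjoint sets $Q_1,Q_2\subseteq P_k$, each of cost at least $\rho_k$. They are disjoint from $A_j$ and from $A_t$. Put
\[
T_1=(S_1\setminus A_t)\cup Q_1,\qquad T_2=(S_2\setminus A_t)\cup Q_2,\qquad T_3=Z_t\setminus(T_1\cup T_2).
\]
This is a partition of $Z_t$, and $T_3$ contains $S_3\setminus A_t$. Thus $v_j(T_r)\geq x$ for $r=1,2,3$, and $v_k(T_r)\geq x-\rho_j+\rho_k$ for $r=1,2$. The lemma now follows from~\eqref{eq:triple}. \qed
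\end{proof}

The last lemma combines a split of each kind into the sets that Lemma~\ref{lem:pick} asks for. It holds for general additive valuations.

\begin{lemma}\label{lem:combine}
Let three agents $j,k,\ell$ have non-negative additive valuations on a finite set $Z$. For each of them, let $\alpha_i\geq\beta_i\geq\gamma_i$ be real numbers with
\begin{equation}\label{eq:budget}
2\alpha_i+\beta_i+\gamma_i\leq v_i(Z).
\end{equation}
Suppose that
\begin{itemize}
\item[(a)] $Z$ has a partition $(T_1,T_2,T_3)$ with $v_j(T_r)\geq\beta_j$ for $r=1,2,3$ and $v_k(T_r)\geq\beta_k$ for $r=1,2$, and
\item[(b)] $Z$ has a partition $(H_1,H_2)$ such that some agent $u\in\{j,k,\ell\}$ values both parts at $\alpha_u$ or more.
\end{itemize}
Then the agents can be given pairwise disjoint subsets of $Z$ so that one receives value at least her $\alpha$, another at least her $\beta$, and the third at least her $\gamma$.
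\end{lemma}

\begin{proof}
Call such an assignment a \emph{solution}. We distinguish two cases.

\smallskip
\textit{Case 1: $\gamma_i\geq0$ for all three agents.} Suppose for contradiction that there is no solution. We will use the following consequence of~\eqref{eq:budget}.
\begin{itemize}
\item[$(*)$] If $Z$ is partitioned into three sets and agent $i$ values two of them below $\alpha_i$, then she values the third above $\beta_i+\gamma_i$.
\end{itemize}
In the present case $\beta_i+\gamma_i\geq\beta_i\geq\gamma_i$. We first show that
\begin{equation}\label{eq:columns}
\beta_i+\gamma_i<v_i(T_r)<\alpha_i\qquad\text{for every agent } i \text{ and every } r.
\end{equation}
By $(*)$, an agent's three upper bounds imply her three lower bounds. If $v_\ell(T_r)\geq\alpha_\ell$, give $T_r$ to $\ell$, give $k$ one of $T_1,T_2$ that is still available, and give $j$ the last part. By (a) this is a solution. So~\eqref{eq:columns} holds for $\ell$. Now each of $j$ and $\ell$ values every part at her $\beta$ or more. Thus $v_k(T_r)\geq\alpha_k$ would give a solution, and~\eqref{eq:columns} holds for $k$. Finally, each of $k$ and $\ell$ values every part at her $\beta$ or more, so the same argument proves~\eqref{eq:columns} for $j$.

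Next, fix $r$ and let $X\subseteq T_r$. We claim that for distinct agents $p$ and $i$,
\begin{equation}\label{eq:spread}
v_p(X)\geq\gamma_p\quad\Longrightarrow\quad v_i(X)>\beta_i+\gamma_i.
\end{equation}
Let $T'$ and $T''$ be the two parts other than $T_r$, and put $W=T'\cup(T_r\setminus X)$. Then $(X,W,T'')$ is a partition of $Z$. Give $X$ to $p$, $W$ to $i$, and $T''$ to the third agent. Agent $p$ receives at least her $\gamma$, and by~\eqref{eq:columns} the third agent receives at least her $\beta$. As this is not a solution, $v_i(W)<\alpha_i$. We also have $v_i(T'')<\alpha_i$ by~\eqref{eq:columns}, so $(*)$ proves~\eqref{eq:spread}.

By~\eqref{eq:columns}, $v_j(T_r)>2\gamma_j$. Hence one of the two sets $T_r\cap H_1$ and $T_r\cap H_2$ is worth at least $\gamma_j$ to $j$. Call it $X_r$. Applying~\eqref{eq:spread} to $X_r$, first with $p=j$ and then with $p=k$, we find that $v_i(X_r)\geq\beta_i$ for all three agents $i$.

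Two of the disjoint sets $X_1,X_2,X_3$ lie in the same part of $(H_1,H_2)$. Give these two sets to the two agents other than $u$, and give the other part of $(H_1,H_2)$ to $u$. By (b) this is a solution, which is a contradiction.

\smallskip
\textit{Case 2: $\gamma_i<0$ for some agent $i$.} Such an agent receives at least her $\gamma$ from the empty set. We note two facts. By (a), $\beta_i\leq v_i(Z)/2$ for $i\in\{j,k\}$. By~\eqref{eq:budget}, $\beta_i\leq\alpha_i\leq v_i(Z)/2$ for every agent $i$ with $\gamma_i\geq0$. Let $p$ and $q$ be the two agents other than $u$. At least one of them belongs to $\{j,k\}$.

Suppose first that $\gamma_p\geq0$ and $\gamma_q\geq0$, so that $\gamma_u<0$. Name the agents so that $p\in\{j,k\}$. Agent $q$ takes whichever of $T_1$ and $T_2\cup T_3$ she prefers, and receives at least $v_q(Z)/2\geq\alpha_q$. Agent $p$ takes the other set, and by (a) receives at least $\beta_p$. Agent $u$ takes nothing. This is a solution.

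Suppose instead that at least one of $\gamma_p,\gamma_q$ is negative. We can name the agents so that $\gamma_q<0$ and $\beta_p\leq v_p(Z)/2$. Indeed, if exactly one of the two numbers is negative, we let $q$ be its agent, and if both are negative, we choose $p\in\{j,k\}$. Agent $p$ takes whichever of $H_1$ and $H_2$ she prefers, and receives at least $\beta_p$. Agent $u$ takes the other part, and by (b) receives at least $\alpha_u$. Agent $q$ takes nothing. This is again a solution. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:four}
Every instance with four agents who have cost utilities admits a Pareto efficient MMS allocation.
\end{theorem}

\begin{proof}
Call an agent $t$ a \emph{candidate} if there are two other agents $j,k$ and a partition $(T_1,T_2,T_3)$ of $Z_t$ as in Lemma~\ref{lem:triple}. That lemma, applied to any three agents, yields a candidate $t_1$. Applied to $N\setminus\{t_1\}$, it yields a second candidate $t_2\neq t_1$.

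By Lemma~\ref{lem:pair}, the agents $t_1,t_2$ can be named $t,u$ so that $Z_t$ has a partition $(H_1,H_2)$ whose parts are both worth at least $d_2(t,u)$ to $u$. Whichever of the two is named $t$, she is a candidate. Let $j$, $k$ and $(T_1,T_2,T_3)$ witness this, and let $\ell$ be the agent outside $\{t,j,k\}$. Then $u\in\{j,k,\ell\}$. For $i\in\{j,k,\ell\}$ put
\[
\alpha_i=d_2(t,i),\qquad\beta_i=d_3(t,i),\qquad\gamma_i=d_4(t,i).
\]
Since $d_1(t,i)\geq d_2(t,i)$, inequality~\eqref{eq:volume} gives~\eqref{eq:budget} with $Z=Z_t$. All hypotheses of Lemma~\ref{lem:combine} therefore hold, and its conclusion is the hypothesis of Lemma~\ref{lem:pick}. So an MMS allocation exists, and hence also a Pareto efficient one. \qed
\end{proof}

\begin{remark}
The proof uses only that each block of agent $i$ costs at least $\mu_i$. Thus, given \emph{any} four $4$-partitions, one for each agent, it gives every agent at least the value of the worst bundle in her own partition. This takes $O(|M|)$ arithmetic operations. The constructions in Lemmas~\ref{lem:pair} and~\ref{lem:triple} are explicit. The proof of Lemma~\ref{lem:combine} only needs assignments made of unions of the six sets $T_r\cap H_s$, and there are constantly many of these to try.
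\end{remark}

\subsection{MMS Allocations with One Unrestricted Agent}\label{sec:extra}

We now let $n\geq2$ be arbitrary. Agents $1,\dots,n-1$ have cost utilities, while agent $n$ may have any additive valuation. The approval sets $A_1,\dots,A_{n-1}$ are \emph{laminar} if any two of them are nested or disjoint. They form a \emph{sunflower} if they all contain a set $A_0$, the \emph{core}, such that $A_i\cap A_j=A_0$ whenever $A_i\neq A_j$. In both cases several agents may have the same approval set. A sunflower describes, for example, departments that all want the general equipment on offer, while each also wants specialised equipment of no use to the rest.

We will construct a partition from which agent $n$ can take any bundle she likes, so that we need not know her valuation. Such an agent is called secretive in the literature~\cite{ABR19}. To make room for her choice, we give every other agent two acceptable bundles.

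Let $K\subseteq[n-1]$ and $X\subseteq M$. A \emph{chained partition} of $X$ for $K$ consists of a partition $(B_1,\dots,B_n)$ of $X$, a linear order $\prec$ on $[n]$, and, for each $i\in K$, a \emph{home} $h(i)\in[n]$ and a \emph{fallback} $f(i)\in[n]$. We require that different agents have different homes, and that
\[
f(i)\prec h(i),\qquad v_i(B_{h(i)})\geq\mu_i,\qquad v_i(B_{f(i)})\geq\mu_i\qquad\text{for all } i\in K.
\]
An index is \emph{vacant} if it is nobody's home. There are $n-|K|$ vacant indices. Our first lemma overlays two chained partitions.

\begin{lemma}\label{lem:merge}
Let $\boldsymbol{B}$ and $\boldsymbol{C}$ be chained partitions of disjoint sets $X$ and $X'$, for disjoint sets of agents $K,K'\subseteq[n-1]$ respectively. Let $R$ be a set of $n-|K|-|K'|$ vacant indices of $\boldsymbol{B}$. Then there is a permutation $\sigma$ of $[n]$ such that the bundles $B_r\cup C_{\sigma(r)}$ form a chained partition of $X\cup X'$ for $K\cup K'$ whose set of vacant indices is $R$, and such that $\sigma(r)$ is vacant in $\boldsymbol{C}$ for every $r\in R$.
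\end{lemma}

\begin{proof}
Write $k=|K|$ and $k'=|K'|$, and note that $R\neq\emptyset$. By the fallback of a home we mean the fallback of its agent.

List the homes of $\boldsymbol{B}$ as $b_1,\dots,b_k$, following the order of $\boldsymbol{B}$. There are $k'$ vacant indices of $\boldsymbol{B}$ outside $R$. List them as $w_1,\dots,w_{k'}$, in the order in which they first occur as fallbacks of $b_1,b_2,\dots$, with those that never occur placed last. The fallback of $b_s$ then lies in
\[
R\cup\{b_p:p<s\}\cup\{w_p:p\leq s\}.
\]
In the same way, list the homes of $\boldsymbol{C}$ as $a_1,\dots,a_{k'}$, and list all vacant indices of $\boldsymbol{C}$ as $e_0,\dots,e_{n-k'-1}$ in order of first occurrence as fallbacks. The fallback of $a_s$ lies in $\{a_p:p<s\}\cup\{e_p:p<s\}$.

Put $\sigma(w_s)=a_s$ for $1\leq s\leq k'$ and $\sigma(b_s)=e_s$ for $1\leq s\leq k$. Let $\sigma$ map $R$ bijectively onto the remaining indices, which are $e_0$ and the $e_p$ with $p>k$. Agents in $K$ keep their homes and fallbacks. For agents in $K'$ we replace them by their preimages under $\sigma$. The homes are now the $b_s$ and the $w_s$, and the fallback of $w_s$ lies in
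\[
R\cup\{w_p:p<s\}\cup\{b_p:p<s\}.
\]
Order the indices with $R$ first, followed by $w_1,b_1,w_2,b_2,\dots$, skipping terms that do not exist. Every fallback precedes its home. Each agent's two bundles have only grown, so the conditions on values still hold. \qed
\end{proof}

The next lemma handles laminar approvals. Its case distinction, and the idea of repartitioning one approval set, are adapted from Lemma~3 of~\cite{BRSW}. The new element is that every agent retains a fallback.

\begin{lemma}\label{lem:laminar}
Let the agents in $K\subseteq[n-1]$ have laminar approval sets, all contained in $X\subseteq M$. Suppose that $X$ has an $n$-partition in which every part costs at least $\lambda$. Then $X$ has a chained partition for $K$ in which every bundle with a vacant index costs at least $\lambda$.
\end{lemma}

\begin{proof}
We use induction on $|K|$, for all $X$ and $\lambda$ at once. If $K=\emptyset$, the given partition suffices. Otherwise choose $i\in K$ with $A_i$ maximal under inclusion. By induction, $X$ has a chained partition $\boldsymbol{B}$ for $K\setminus\{i\}$ whose $n-|K|+1$ vacant bundles each cost at least $\lambda$.

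\smallskip
\textit{Case 1: agent $i$ values at least two vacant bundles at $\mu_i$ or more.} Take two of them. Make the later one her home and the earlier one her fallback. This gives the required chained partition.

\smallskip
\textit{Case 2: agent $i$ values at most one vacant bundle at $\mu_i$ or more.} Then there is a set $R$ of $n-|K|$ vacant indices with $c(B_r\cap A_i)<\mu_i$ for all $r\in R$. Let $K_{\mathrm{in}}=\{j\in K:A_j\subseteq A_i\}$ and $K_{\mathrm{out}}=K\setminus K_{\mathrm{in}}$. By laminarity and the choice of $i$, no agent in $K_{\mathrm{out}}$ approves a good of $A_i$. So the sets $B_r\setminus A_i$ form a chained partition of $X\setminus A_i$ for $K_{\mathrm{out}}$, in which all indices of $R$ are vacant.

The blocks of $i$ allow us to apply the induction hypothesis to the set $A_i$, the bound $\mu_i$ and the agents $K_{\mathrm{in}}\setminus\{i\}$. The resulting chained partition $\boldsymbol{C}$ has at least two vacant bundles, and all of its vacant bundles cost at least $\mu_i$. As in Case~1, we use two of them as the home and the fallback of $i$. Now $\boldsymbol{C}$ is a chained partition of $A_i$ for $K_{\mathrm{in}}$.

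Lemma~\ref{lem:merge} combines these two into a chained partition of $X$ for $K$ whose set of vacant indices is $R$. For $r\in R$ the index $\sigma(r)$ is vacant in $\boldsymbol{C}$, so the new bundle costs
\[
c(B_r\setminus A_i)+c(C_{\sigma(r)})\geq c(B_r)-c(B_r\cap A_i)+\mu_i>\lambda.
\]
This completes the induction. \qed
\end{proof}

For sunflowers we can write down a chained partition directly.

\begin{lemma}\label{lem:sunflower}
If $A_1,\dots,A_{n-1}$ form a sunflower, then $M$ has a chained partition for $[n-1]$.
\end{lemma}

\begin{proof}
Group the agents by approval set. Suppose group $g$ has $n_g$ agents, approval set $A_g$ and share $\mu_g$, and use the blocks of one of its members as the blocks of the group. The \emph{petals} $A_g\setminus A_0$ are pairwise disjoint. Let $y_g$ be the $(n_g+1)$-th largest of the $n$ numbers $c(S\setminus A_0)$, where $S$ ranges over the blocks of $g$. The petal of $g$ then contains $n_g+1$ disjoint sets, each of cost at least $y_g$.

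Choose a group $t$ that maximises $\mu_t-y_t$. List its blocks as $S_1,\dots,S_n$ in non-decreasing order of $c(S_r\setminus A_0)$. For $r\leq n-n_t$ and every group $g$,
\begin{equation}\label{eq:core}
c(S_r\cap A_0)\geq\mu_t-y_t\geq\mu_g-y_g.
\end{equation}
Renumber agents $1,\dots,n-1$ so that each group is consecutive and group $t$ comes last. Start with $B_r=S_r$ for all $r$. A group $g\neq t$ consists of agents $a,\dots,a+n_g-1$ for some $a$ with $a+n_g\leq n-n_t$. Add its $n_g+1$ petal sets to $B_a,\dots,B_{a+n_g}$, one to each. By~\eqref{eq:core}, each of these bundles is now worth at least $\mu_g$ to the group. Do this for every $g\neq t$, and place any remaining goods arbitrarily. No good is used twice, since the petals are disjoint from each other and from the core.

Group $t$ values every bundle at $\mu_t$ or more. So each agent $i\in[n-1]$ values both $B_i$ and $B_{i+1}$ at $\mu_i$ or more. Take $f(i)=i$, $h(i)=i+1$ and the natural order on $[n]$. \qed
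\end{proof}

\begin{theorem}\label{thm:extra}
Let agents $1,\dots,n-1$ have cost utilities with approval sets that are laminar or form a sunflower, and let agent $n$ have any non-negative additive valuation. Then there is a Pareto efficient MMS allocation in which agent $n$ receives value at least $v_n(M)/n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:laminar} with $X=M$ and $\lambda=0$, or by Lemma~\ref{lem:sunflower}, $M$ has a chained partition for $[n-1]$. Place each of these agents at her home. Agent $n$ takes a bundle that she values most. It is worth at least $v_n(M)/n\geq\MMS_n$ to her.

If this displaces an agent, that agent moves to her fallback. If this in turn displaces another agent, she moves to her own fallback, and so on. The indices visited decrease strictly under $\prec$. Hence no agent moves twice, and the process stops at the vacant index. Every agent in $[n-1]$ ends at her home or her fallback, and so receives her maximin fair share. Pareto improvements preserve all of these guarantees. \qed
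\end{proof}

Any two approval sets form a sunflower whose core is their intersection. The three-agent theorem of~\cite{BRSW} therefore holds under a weaker assumption.

\begin{corollary}
Three agents with additive valuations have a Pareto efficient MMS allocation whenever some two of them agree on the value of every good that both value positively.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:extra} does not extend to two unrestricted agents. A single additive agent always has cost utilities, with her own valuation as the cost function. The three-agent instances without an MMS allocation in~\cite{KPW18,FST21} are thus counterexamples.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have shown that four agents with cost utilities can always receive their full maximin fair shares, which is not the case for general additive valuations. We have also shown that the earlier guarantees for three agents and for laminar approvals remain true when one of the agents has an arbitrary additive valuation.

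The proof of Theorem~\ref{thm:four} does not cover five or more agents. With five, the goods that the divider does not approve must be shared among four agents, and we have no analogue of Lemmas~\ref{lem:triple} and~\ref{lem:combine} for that situation. We also do not know whether Theorem~\ref{thm:four} remains true when one of the four agents is unrestricted.

\end{document}
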